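\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\XX}{\mathcal X}
\newcommand{\ee}{\mathcal E}
\newcommand{\UU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Kantorovich potentials via spanning trees]{Kantorovich Potentials via Spanning Trees:
Almost Linearly Many Non-degeneracy Conditions Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ and $\nu$ be probability measures on the $N$ vertices of a weighted connected graph.
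Bigot and Fredes proved that the Kantorovich potential is unique, and is an explicit sum along an
optimal spanning tree, provided that $\mu(S)\neq\nu(S)$ for each of the $2^{N-1}-1$ cuts $S$.
We show that $N^{1+o(1)}$ of these conditions suffice on every weighted graph, and $O(N)$ on sparse
graphs. Each condition is attached to a vertex $y\in S$ and is selected without knowledge of the
mass at $y$. Under this rule, $N-1$ conditions can be necessary.

We deduce an isolation lemma for Kantorovich potentials whose constants do not depend on the weights.
Uniqueness and the tree formula hold with high probability for uniformly random measures with
denominator $n\gg N^2$, and for two samples of size $n\geq N^{3+o(1)}$ from a nearly uniform law.
Both exponents are optimal. In both models the earlier hypothesis fails with high probability
as long as $n=o(2^N)$.
\end{abstract}
\maketitle

\section{Introduction}

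The subject of this paper is the dual problem of optimal transport (OT) for the shortest path
distance of a finite weighted graph. The transport cost is a minimum over spanning trees \cite{MP},
and Bigot and Fredes \cite{BF} showed how to read the dual potential from a minimizing tree. Their
theorem assumes exponentially many inequalities between the two measures. We determine, up to a
factor $N^{o(1)}$, how many of these inequalities are needed. This extends their conclusion to
quantized and empirical measures, for which their assumption typically fails.

\subsection{Kantorovich potentials on a weighted graph}

Let $G=(\XX,\ee,w)$ be a connected simple graph with $N\geq2$ vertices and positive edge weights.
We fix a root $r$ and put $\XX^*=\XX\setminus\{r\}$. Two probability measures $\mu,\nu$ on $\XX$
enter the problem through $\xi=\mu-\nu$, which lies in the space $M_0$ of functions with zero sum.
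Let $\Lip$ be the set of functions $u$ with $|u(x)-u(z)|\leq w(x,z)$ on every edge.
For $\xi\in M_0$, the Kantorovich distance and the set of normalized potentials are
\[
K(\xi)=\max_{u\in\Lip}\langle u,\xi\rangle,\qquad
\UU(\xi)=\{u\in\Lip:\ u(r)=0,\ \langle u,\xi\rangle=K(\xi)\}.
\]
In a spanning tree $T$ rooted at $r$, a vertex $x\in\XX^*$ has a parent $x^+$, a set of descendants
$T_x$ (containing $x$), and a cumulative imbalance $\Xi_T(x)=\xi(T_x)$. Set
\begin{equation}\label{eq:uT}
K_T(\xi)=\sum_{x\in\XX^*}w(x,x^+)|\Xi_T(x)|,\qquad
u_T(y)=\sum_{x\in\XX^*:\,y\in T_x}w(x,x^+)\sgn\Xi_T(x),
\end{equation}
with the convention $\sgn 0=+1$ throughout. The tree is \emph{optimal} if $K_T(\xi)=K(\xi)$.

\begin{definition}[\cite{BF}]
The pair $(\mu,\nu)$ is weakly non-degenerate if $\mu(S)\neq\nu(S)$ for each of the $2^{N-1}-1$
non-empty sets $S\subset\XX^*$.
\end{definition}

The main theorem of Bigot and Fredes \cite[Theorem 3.3]{BF} states that, for such a pair,
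$\UU(\xi)=\{u_T\}$ for every optimal tree $T$.

Uniqueness can also be decided once the problem has been solved. Ostrovska and Ostrovskii
\cite[Theorem 2.5]{OO} showed that it holds exactly when the edges used by optimal flows connect
$\XX$; see also \cite{AR}. More recently, Ford \cite{Ford} gave bounds on the diameter of sets of
potentials, and Chung and Robertson \cite{CR} proved that $T\mapsto K_T(\xi)$ has no suboptimal local
minimum. These results do not bound the number of equalities $\mu(S)=\nu(S)$ that can cause
non-uniqueness.

\subsection{Main contributions}

If the sets $S$ may depend on all of $\xi$, then the $N-1$ sets $T_x$ of an optimal tree suffice.
This says little about how often the conditions hold, because an optimal tree tends to select sets
on which $|\xi(S)|$ is small. We therefore require each set to be chosen before one of its masses is
known. Write $\xi_{-y}=(\xi(x))_{x\neq y,r}$, and call a non-empty $S\subset\XX^*$ a \emph{bond} if
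$S$ and $\XX\setminus S$ both induce connected subgraphs.

\begin{definition}\label{def:test}
A test system assigns to each $y\in\XX^*$ and each value of $\xi_{-y}$ a family $\cS_y(\xi_{-y})$ of
bonds containing $y$. The pair $(\mu,\nu)$ passes the tests at $y$ if $\mu(S)\neq\nu(S)$ for all
$S\in\cS_y(\xi_{-y})$.
\end{definition}

Given $\xi_{-y}$, each test excludes exactly one value of $\xi(y)$. A weakly non-degenerate pair
passes the tests of every system.

\subsubsection{An almost linear number of conditions}

Our main result, Theorem \ref{thm:main}, provides a test system with at most
\begin{equation}\label{eq:Lambda}
\Lambda(N)=\Big\lceil16\exp\Big(2\sqrt{\log(2N)\log(2+2\log N)}\Big)\Big\rceil=N^{o(1)}
\end{equation}
tests per vertex such that, for all $\mu$ and $\nu$,
\[
\dim\UU(\mu-\nu)\leq\#\{\text{vertices at which a test fails}\}.
\]
If no test fails, the unique potential is given by \eqref{eq:uT} on an optimal tree $T_*$ selected by a
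fixed tie-breaking rule. The same holds for a second system with at most $2\deg(y)$ tests at $y$.
The $2^{N-1}-1$ conditions of \cite{BF} are thus replaced by at most $\min\{4|\ee|,N^{1+o(1)}\}$ of
them, whatever the weights. A star requires $N-1$.

\subsubsection{The analogy with the isolation lemma}

The idea of a threshold that does not depend on one coordinate comes from the isolation lemma of
Mulmuley, Vazirani and Vazirani \cite{MVV} for vectors in $\{0,1\}^N$. Its extension to integer vectors
\cite{KS} loses a factor that grows with their entries. For potentials, that extension needs integer
weights and deteriorates with the diameter of $G$. Nor can one list all the changes of the optimizer as
one mass varies, since parametric flow problems may have exponentially many breakpoints \cite{Zadeh}.
Dadush and H\"ahnle \cite{DH} bound the expected number of such changes independently of the weights,
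for all totally unimodular programs, under a specific continuous perturbation.
Theorem \ref{thm:iso} below allows arbitrary real weights and an arbitrary law for $\xi$, which may be
discrete and have dependent coordinates.

\subsubsection{Quantized and empirical measures}

Let $\mu,\nu$ be independent and uniform among the measures with denominator $n$. We show that on every
weighted graph $\dim\UU(\mu-\nu)$ is stochastically dominated by a hypergeometric variable of mean
$(N-1)^2/(n+N-1)$, and that generic metrics attain this law (Theorem \ref{thm:hyper}). The worst-case
threshold for uniqueness is therefore $n\asymp N^2$. For samples of size $n$ from a nearly uniform law it
is $n=N^{3+o(1)}$ (Corollary \ref{cor:emp} and Remark \ref{rem:emp}). In both models, weak non-degeneracy
has probability at most $(2n+1)2^{1-N}$ (Proposition \ref{prop:wnd}).

\subsection{Organization of the paper}

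Section \ref{sec:flows} collects classical facts on flows and defines $T_*$. The main theorem is proved in
Section \ref{sec:main} and applied to random measures in Section \ref{sec:random}.
Section \ref{sec:concl} states what remains open.

\section{A connection between optimal spanning trees and flows}\label{sec:flows}

The material of this section is standard in network optimization. We include proofs in the form needed later.

\subsection{Properties of optimal flows}

An \emph{arc} is an oriented edge. A \emph{flow} is a real function on arcs with $f(z,x)=-f(x,z)$.
Its divergence is $\dv f(x)=\sum_zf(x,z)$, its oriented support is $A(f)=\{a:f(a)>0\}$, and its cost is
$\sum_{a\in A(f)}w(a)f(a)$. Its \emph{support} is the graph on $\XX$ formed by the edges on which $f\neq0$.
A flow is optimal if it has least cost among flows with the same divergence. We use two classical facts.
First, the least cost of a flow with divergence $\xi$ is $K(\xi)$ \cite[Chapter 6]{PC}. Second, $f$ is
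optimal if and only if
\begin{equation}\label{eq:cycle}
\sum_{a\in\Gamma}w(a)\sgn f(a)\geq0\quad\text{for every oriented cycle }\Gamma,
\end{equation}
see e.g.\ \cite[Theorem 1.9]{OO}. Cycles are simple and have length at least three. The only flow with
divergence $\xi$ that vanishes outside a spanning tree $T$ is the \emph{tree flow} $f(x,x^+)=\Xi_T(x)$.
Its cost is $K_T(\xi)$.

Call $w$ \emph{generic} if $\langle\alpha,w\rangle\neq0$ for all non-zero $\alpha\in\{-1,0,1\}^\ee$.
To break ties, we fix generic positive weights $\tilde w$ such that $\langle\alpha,\tilde w\rangle$ has the
sign of $\langle\alpha,w\rangle$ for all such $\alpha$ with $\langle\alpha,w\rangle\neq0$. If $w$ is generic
we take $\tilde w=w$. Otherwise we number the edges and take $\tilde w(e_i)=w(e_i)+\tau2^{-i}$ with $\tau>0$
small. This choice does not depend on $\xi$.

\begin{lem}\label{lem:cycle}
Let $f$ and $f'$ be $\tilde w$-optimal flows, possibly with different divergences. There is no oriented
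cycle on which every arc $a$ satisfies $f(a)<f'(a)$ or $f(a)f'(a)>0$.
\end{lem}

\begin{proof}
On such a cycle $\Gamma$, every arc satisfies $\sgn f(a)+\sgn(-f'(a))\leq0$. Hence the sum in
\eqref{eq:cycle} for $(\tilde w,f,\Gamma)$ and the sum for $\tilde w$, $f'$ and the reversed cycle add up
to at most zero. Both are positive, by optimality and genericity.
\end{proof}

\begin{prop}\label{prop:flow}
For each $\xi\in M_0$ there is a unique $\tilde w$-optimal flow $f_\xi$ with divergence $\xi$. Moreover:
\begin{itemize}
\item[(i)] $f_\xi$ is $w$-optimal and its support is a forest;
\item[(ii)] every flow $g$ with $A(g)\subset A(f_\xi)$ equals $f_{\dv g}$;
\item[(iii)] $A(f_\xi)$ depends only on which of the numbers $\xi(S)$, $S\subset\XX^*$, are positive,
zero or negative.
\end{itemize}
\end{prop}

\begin{proof}
The difference of two distinct optimal flows has zero divergence, so it is positive along some oriented
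cycle. Lemma \ref{lem:cycle} excludes this. With $f=f'=f_\xi$, the same lemma excludes cycles in the
support. By the choice of $\tilde w$, condition \eqref{eq:cycle} for $\tilde w$ implies it for $w$,
which proves (i). In (ii) we have $\sgn g\geq\sgn f_\xi$ on all arcs, so $g$ satisfies \eqref{eq:cycle}
for $\tilde w$. For (iii), extend the support of $f_\xi$ to a spanning tree. If $\xi'$ has the same signs
as $\xi$ on all subsets, its tree flow has oriented support $A(f_\xi)$ and equals $f_{\xi'}$ by (ii).
\end{proof}

\subsection{Selection of an optimal spanning tree}

Let $\xi^\varepsilon=\xi+\varepsilon\sum_{y\in\XX^*}(\delta_y-\delta_r)$. For small $\varepsilon>0$ and
non-empty $S\subset\XX^*$, the number $\xi^\varepsilon(S)$ is non-zero and has sign $\sgn\xi(S)$.
Every component of the support of $f_{\xi^\varepsilon}$ has zero $\xi^\varepsilon$-mass. This support is
therefore a spanning tree $T_*=T_*(\xi)$, which does not depend on $\varepsilon$ by
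Proposition \ref{prop:flow}(iii). It is a strongly feasible tree in the sense of Cunningham \cite{Cun}.

From now on $x^+$, $T_x$ and $\Xi(x)=\xi(T_x)$ refer to $T_*$, unless another tree is named.
By Proposition \ref{prop:flow}(ii), for every $\xi'\in M_0$,
\begin{equation}\label{eq:cone}
\xi'(T_x)\sgn\Xi(x)\geq0\ \text{ for all }x\in\XX^*
\quad\Longrightarrow\quad f_{\xi'}\text{ is the tree flow of }\xi'\text{ on }T_*.
\end{equation}
In particular $T_*$ is optimal for $\xi$. We measure degeneracy by
\[
\kappa(\xi)=\min_{x\in\XX^*}|\Xi(x)|,\qquad Z(\xi)=\#\{x\in\XX^*:\Xi(x)=0\}.
\]
The support of $f_\xi$ has $Z(\xi)+1$ components.

\begin{prop}\label{prop:pot}
Let $\xi\in M_0$.
\begin{itemize}
\item[(i)] If $T$ is optimal and $\Xi_T$ has no zero on $\XX^*$, then $\UU(\xi)=\{u_T\}$.
\item[(ii)] One has $u_{T_*}\in\UU(\xi)$ and $\dim\UU(\xi)\leq Z(\xi)$, with equality if $w$ is generic.
\item[(iii)] If $\xi'\in M_0$ and $|\xi'(S)-\xi(S)|<\kappa(\xi)$ for all $S$, then
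$\UU(\xi')=\UU(\xi)=\{u_{T_*}\}$.
\end{itemize}
\end{prop}

\begin{proof}
For an optimal tree $T$ and $v\in\Lip$, summation by parts gives
\begin{equation}\label{eq:gap}
K(\xi)-\langle v,\xi\rangle
=\sum_{x\in\XX^*}|\Xi_T(x)|\Big(w(x,x^+)-\big(v(x)-v(x^+)\big)\sgn\Xi_T(x)\Big).
\end{equation}
All terms are non-negative. So $v$ is a maximizer exactly when it has the increments of $u_T$ on the edges
with $\Xi_T(x)\neq0$. As $\UU(\xi)$ is non-empty, this gives (i) and the bound on the dimension.
Statement (iii) follows from (i) and \eqref{eq:cone}.

Applying (i) to $\xi^\varepsilon$ shows that $u_{T_*}\in\Lip$, and then $u_{T_*}\in\UU(\xi)$ by
\eqref{eq:gap}. If $w$ is generic, the Lipschitz inequalities for $u_{T_*}$ are strict outside $T_*$,
since an equality would give a vanishing signed sum of weights along a cycle. The increments on the
$Z(\xi)$ edges with $\Xi(x)=0$ can then be decreased slightly and independently within $\UU(\xi)$.
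\end{proof}

\section{Theoretical results: thresholds, test systems and potentials}\label{sec:main}

We first attach a threshold for $\xi(y)$ to each signed path starting at $y$. We then show that an edge of
$T_*$ with least flow is detected by the thresholds of the vertices below it. Finally, we share the task
of detecting it among these vertices, so that none of them needs many thresholds.

\subsection{Monotonicity of the optimal flow along signed paths}

Fix $y\in\XX^*$ and $\xi_{-y}$. Let $\xi_t\in M_0$ have these coordinates and $\xi_t(y)=t$. We call
$(\xi_t)_{t\in\mathbb R}$ a \emph{$y$-line} and write $f_t=f_{\xi_t}$. A \emph{signed path}
$\pi=(x_0,\dots,x_h;\sigma_1,\dots,\sigma_h)$ consists of a simple path of $G$ with $x_0=y$ and of signs
$\sigma_i\in\{-1,1\}$. Put
\[
I_\pi=\{t\in\mathbb R:\ \sigma_if_t(x_{i-1},x_i)>0\text{ for }1\leq i\leq h\},
\]
so that $I_\pi=\mathbb R$ when $h=0$. For $h=0$, the next statement is an instance of the theory of
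substitutes and complements of Granot and Veinott \cite{GV}. We need its extension to paths carrying flow.

\begin{prop}\label{prop:mono}
If $z$ is a neighbor of $x_h$ that is not on $\pi$, then $t\mapsto f_t(x_h,z)$ is non-decreasing on $I_\pi$.
\end{prop}

\begin{proof}
Let $s<t$ in $I_\pi$ and $g=f_t-f_s$, and suppose that $g(z,x_h)>0$. We have
$\dv g=(t-s)(\delta_y-\delta_r)$. So a vertex other than $y$ that is the tail of an arc of $A(g)$ is also
the head of such an arc. Starting from $z$, follow arcs of $A(g)$ backwards until a vertex is repeated or
$\pi$ is reached.

In the first case we obtain an oriented cycle in $A(g)$. In the second, the arcs followed, the arc
$(z,x_h)$ and a possibly empty part of $\pi$ form an oriented cycle. Either cycle has length at least three,
because $z\notin\pi$ and $A(g)$ contains no pair of opposite arcs. We have $f_s<f_t$ on $A(g)$, and
$f_sf_t>0$ on the edges of $\pi$. This contradicts Lemma \ref{lem:cycle}.
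\end{proof}

Fix $\pi$ and a sign $\sigma$, and consider the extensions $\pi'$ of $\pi$ by one edge with sign $\sigma$.
By Proposition \ref{prop:mono}, the sets $I_{\pi'}$ are upper subsets of $I_\pi$ if $\sigma=1$, and lower
subsets if $\sigma=-1$. Hence they are nested, and by induction every $I_\pi$ is an interval, possibly empty.
Number these extensions $1,2,\dots$ from the largest interval to the smallest, breaking ties by a fixed
order on $\XX$. We call this number the \emph{rank} of the extension.

A signed path of length $h$ thus has successive ranks $j_1,\dots,j_h$. On a given line it is determined by
its signs and ranks. Since the intervals are nested,
\begin{equation}\label{eq:rank}
j_i\leq\#\{z\notin\{x_0,\dots,x_{i-1}\}:\ f_t(x_{i-1},z)\neq0\}\qquad\text{for all }t\in I_\pi.
\end{equation}
For $h\geq1$, the \emph{threshold} of $\pi$ is $\theta_\pi=\inf I_\pi$ if $\sigma_h=1$, and
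$\theta_\pi=\sup I_\pi$ if $\sigma_h=-1$. It may be infinite. Ranks and thresholds depend on $\xi$ only
through $\xi_{-y}$, and they are Borel functions of it by Proposition \ref{prop:flow}(iii).

\subsection{From spanning trees to thresholds}

Now fix $\xi\in M_0$ and $x\in\XX^*$ with $|\Xi(x)|=\kappa(\xi)$. Let $B_x$ be the set of vertices of $T_x$
that are connected to $x$ in the support of $f_\xi$. It is a subtree of $T_*$ with top vertex $x$, and it is
all of $T_x$ when $\kappa(\xi)>0$. For $v\in B_x$, let $k(v)$ be the number of children of $v$ in $B_x$.
For $y\in B_x$, let $\pi_y$ be the path $y=x_0,\dots,x_{h-1}=x,\ x_h=x^+$ of $T_*$, with signs
$\sigma_i=\sgn\Xi(x_{i-1})$. Its ranks and threshold are taken on the $y$-line through $\xi$.

\begin{lem}\label{lem:thr}
For every $y\in B_x$, one has $\theta_{\pi_y}=\xi(y)-\Xi(x)$. The ranks of $\pi_y$ satisfy
$j_1\leq k(y)+1$ and $j_i\leq k(x_{i-1})$ for $2\leq i\leq h$.
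\end{lem}

\begin{proof}
Write $\kappa=\kappa(\xi)$, $\theta=\xi(y)-\Xi(x)$ and $t=\theta+\sigma_hs$, with $s\geq0$ small.
The tree flow of $\xi_t$ on $T_*$ is obtained from that of $\xi$ by adding $\sigma_h(s-\kappa)$ along the
path from $y$ to $r$. If $\kappa>0$, this change has modulus at most $\kappa$, and less than $\kappa$ when
$s>0$. If $\kappa=0$, then $\sigma_h=1$ and the change is small and non-negative. In both cases
\eqref{eq:cone} shows that this tree flow is $f_t$.

It follows that $t\in I_{\pi_y}$ for all small $s>0$. On the other hand $f_\theta(x,x^+)=0$, so
$\theta\notin I_{\pi_y}$. Since $I_{\pi_y}$ is an interval, $\theta_{\pi_y}=\theta$.

For small $s>0$, the edges of the support of $f_t$ that meet $B_x$ are the edges of $T_*$ inside $B_x$ and
the edge $\{x,x^+\}$. So each $v\in B_x$ has $k(v)+1$ neighbors in this support. For $v=x_{i-1}$ with
$i\geq2$, one of them is $x_{i-2}$. The bounds on the ranks follow from \eqref{eq:rank}.
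\end{proof}

The vertex $x$ alone detects the edge $\{x,x^+\}$, but this may take $2\deg(x)$ thresholds. The next lemma
does better on dense graphs. A large rank can only occur at a vertex with many children, and its cost can
be divided among them. In the rest of the paper, $(\Lambda_y)_{y\in\XX^*}$ is either of the two families
\begin{equation}\label{eq:choice}
\Lambda_y=2\deg(y)\ \text{ for all }y,\qquad\text{or}\qquad\Lambda_y=\Lambda(N)\ \text{ for all }y,
\end{equation}
where $\deg$ is the degree in $G$ and $\Lambda(N)$ is given by \eqref{eq:Lambda}.

\begin{lem}\label{lem:charge}
One can give each signed path $\pi$ of positive length a charge $\omega(\pi)\geq0$, depending only on its
sequence of ranks, so that:
\begin{itemize}
\item[(i)] $\sum_\pi\omega(\pi)\leq\Lambda_y$ on every $y$-line;
\item[(ii)] $\sum_{y\in B_x}\omega(\pi_y)\geq1$ for every $\xi\in M_0$ and every $x$ with
$|\Xi(x)|=\kappa(\xi)$.
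\end{itemize}
\end{lem}

\begin{proof}
For $\Lambda_y=2\deg(y)$, give charge $1$ to paths of length one and $0$ to the others. Then (i) is clear,
and (ii) holds because of the term $y=x$.

For $\Lambda_y=\Lambda(N)$, set
\[
L=2+2\log N,\quad\lambda=\sqrt{\log(2N)\log L},\quad b=\lceil e^\lambda\rceil,\quad
H=\Big\lceil\frac{\log(2N)}{\log b}\Big\rceil,
\]
and define
\[
\omega(\pi)=\frac{2}{j_2\cdots j_h}\ \text{ if }h\leq H\text{ and }j_1\leq b,
\qquad\omega(\pi)=0\ \text{ otherwise}.
\]
An empty product equals $1$. A path is determined by its signs and ranks, and $2\sum_{j\leq N}1/j\leq L$.
Therefore
\[
\sum_\pi\omega(\pi)\leq4b\sum_{h=1}^HL^{h-1}\leq8bL^{H-1}\leq16e^{2\lambda},
\]
where we used $b\leq2e^\lambda$ and $(H-1)\log L\leq\log(2N)\log L/\lambda=\lambda$. This proves (i).

For (ii), consider the following random descent in $B_x$. Start at $x$. While the current vertex $v$ has
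$k(v)\geq b$, move to a uniformly chosen child of $v$ in $B_x$. Let $y$ be a possible final vertex, and let
$h$ be the length of $\pi_y$. Then $k(y)<b$, so $j_1\leq b$ by Lemma \ref{lem:thr}. By the same lemma, the
probability of ending at $y$ satisfies
\[
q(y)=\prod_{i=1}^{h-1}\frac1{k(x_i)}\leq\min\Big\{b^{-(h-1)},\ \frac1{j_2\cdots j_h}\Big\}.
\]
The final vertices with $h>H$ have total probability at most $Nb^{-H}\leq1/2$. Each of the other final
vertices satisfies $\omega(\pi_y)\geq2q(y)$. Summing over them gives (ii).
\end{proof}

When $\kappa(\xi)=0$, the sets $B_x$ with $\Xi(x)=0$ are the components of the support of $f_\xi$ that do
not contain $r$, so they are disjoint. Lemmas \ref{lem:thr} and \ref{lem:charge} therefore give,
for every $\xi\in M_0$,
\begin{equation}\label{eq:cover}
\max\{1,Z(\xi)\}\leq\sum_{y\in\XX^*}\ \sum_{\pi\text{ from }y}
\omega(\pi)\,\mathbf 1\{|\xi(y)-\theta_\pi|=\kappa(\xi)\}.
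\end{equation}

\subsection{Uniqueness and expression of the potential}

Rounding the charges gives our main result.

\begin{thm}\label{thm:main}
Let $G$ be any weighted connected graph, and let $(\Lambda_y)$ be as in \eqref{eq:choice}. There is a test
system with $|\cS_y(\xi_{-y})|\leq\Lambda_y$ for all $y$ and $\xi_{-y}$ that has the following property.
For all probability measures $\mu,\nu$ on $\XX$, the function $u_{T_*}$ is a Kantorovich potential for
$\xi=\mu-\nu$, and
\[
\dim\UU(\xi)\leq Z(\xi)\leq\#\{y\in\XX^*:\ \mu(S)=\nu(S)\text{ for some }S\in\cS_y(\xi_{-y})\}.
\]
In particular, if $(\mu,\nu)$ passes all the tests, the potential is unique up to an additive constant.
It is then given by \eqref{eq:uT} for $T=T_*$, and for every other optimal tree $T$ such that $\Xi_T$ has no
zero on $\XX^*$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:pot}, only the upper bound on $Z(\xi)$ remains to be proved. Consider the pairs
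$(\xi,x)\in M_0\times\XX^*$ with $\Xi(x)=0$. For each $y\in B_x$, join $(\xi,x)$ to the $y$-line through
$\xi$ by a link with charge $\omega(\pi_y)$.

The links at a pair have total charge at least $1$, by Lemma \ref{lem:charge}(ii). On a given $y$-line,
a signed path $\pi$ arises from at most one pair. Indeed, $x$ is the penultimate vertex of $\pi$, and
$\xi(y)=\theta_\pi$ by Lemma \ref{lem:thr}. So the links at a $y$-line have total charge at most
$\Lambda_y$, by Lemma \ref{lem:charge}(i).

Replace each $y$-line by $\Lambda_y$ copies. By the two bounds, any $m$ pairs are joined to at least $m$
copies. Also, each pair is joined to finitely many copies. The marriage theorem of M.~Hall \cite{Hall} states
that an arbitrary family of finite sets has distinct representatives if every finite subfamily of $m$ sets
has at least $m$ elements in its union. We can thus assign each pair to a line joined to it, with at most
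$\Lambda_y$ pairs assigned to each $y$-line.

For each pair $(\xi,x)$ assigned to a $y$-line, put the set $T_x$ of the tree $T_*(\xi)$ into the family
$\cS_y$ of that line. This set is a bond containing $y$, so we have defined a test system. Since
$\xi(T_x)=0$, the tests at $y$ fail for $\xi$. For fixed $\xi$ the sets $B_x$ are disjoint, so the $Z(\xi)$
pairs $(\xi,x)$ produce failures at distinct vertices.
\end{proof}

\begin{rem}
A weakly non-degenerate pair passes all the tests, and $\Xi_T$ then has no zero on $\XX^*$ for any $T$.
Thus Theorem \ref{thm:main} contains \cite[Theorem 3.3]{BF}.
\end{rem}

\begin{rem}
The total number of tests cannot be less than $N-1$ in general. On a star rooted at its center, the bonds are
the single leaves, and the potential is not unique as soon as $\xi$ vanishes at a leaf. Any test system that
guarantees uniqueness must therefore have $\{y\}\in\cS_y(\xi_{-y})$ whenever $\xi_{-y}$ has no zero entry.
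\end{rem}

If $w$ is not generic, an optimal tree other than $T_*$ may have an edge without flow even though
$\kappa(\xi)>0$. The classical shortest path construction in the residual network recovers the potential
from such a tree. Once small flows are discarded, it also applies to nearly optimal trees, such as those
produced by the simulated annealing of \cite{BF}.

\begin{prop}\label{prop:near}
Let $\kappa(\xi)>0$, let $T$ be a spanning tree with tree flow $f$, and put $\eta=K_T(\xi)-K(\xi)$. Suppose
that $\eta=0$, or that $w$ is integer-valued and $(N-1)\eta<\kappa(\xi)$. Give an arc $a$ of $G$ the length
$\ell(a)=-w(a)$ if $f(a)<-\eta$, and $\ell(a)=w(a)$ otherwise. Then $u_{T_*}(y)$ is the least length of a
walk from $y$ to $r$.
\end{prop}

\begin{proof}
Write $u=u_{T_*}$ and $\nabla u(x,z)=u(x)-u(z)$. We have $\eta=\sum_{a\in A(f)}f(a)(w(a)-\nabla u(a))$.
The factors $w(a)-\nabla u(a)$ are non-negative, and they are integers if $w$ is integer-valued. So
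$\nabla u(a)=w(a)$ whenever $f(a)>\eta$, which gives $\nabla u\leq\ell$.

Closed walks thus have non-negative length. The least length $v(y)$ of a walk from $y$ to $r$ is then finite,
with $v(r)=0$ and $\nabla v\leq\ell$. It follows that $v\in\Lip$ and that $\nabla v=w$ on $A(g)$, where
$g=f\mathbf 1\{|f|>\eta\}$. Hence $\langle v,\dv g\rangle$ is the cost of $g$, and $v\in\UU(\dv g)$.
Finally, $|(\dv g)(S)-\xi(S)|\leq(N-1)\eta<\kappa(\xi)$ for all $S$, so $v=u$ by
Proposition \ref{prop:pot}(iii).
\end{proof}

\section{Random measures and their potentials}\label{sec:random}

On the event $\{Z=0\}=\{\kappa>0\}$, the potential is unique and equals $u_{T_*}$. We now bound the
probability of the complementary event.

\subsection{An isolation lemma}

\begin{thm}\label{thm:iso}
Let $\xi$ be a random element of $M_0$. For $y\in\XX^*$, let $\mathcal F_y$ be a $\sigma$-field with respect
to which $\xi_{-y}$ is measurable, and put
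$Q_y(\varepsilon)=\EE\sup_{\theta\in\mathbb R}\PP(|\xi(y)-\theta|\leq\varepsilon\mid\mathcal F_y)$.
Then, for every $\varepsilon\geq0$,
\[
\PP(\kappa(\xi)\leq\varepsilon)\leq\sum_{y\in\XX^*}\Lambda_yQ_y(\varepsilon),\qquad
\EE\dim\UU(\xi)\leq\EE Z(\xi)\leq\sum_{y\in\XX^*}\Lambda_yQ_y(0).
\]
\end{thm}

\begin{proof}
By \eqref{eq:cover}, the sum $\sum_y\sum_\pi\omega(\pi)\mathbf 1\{|\xi(y)-\theta_\pi|\leq\varepsilon\}$ is
at least $\mathbf 1\{\kappa\leq\varepsilon\}$. For $\varepsilon=0$ it is at least $Z$. The charges and
thresholds of the paths from $y$ are $\mathcal F_y$-measurable. Condition the term indexed by $y$ on
$\mathcal F_y$ and apply Lemma \ref{lem:charge}(i).
\end{proof}

For instance, suppose that the $\xi(y)$, $y\in\XX^*$, are independent with densities at most $\phi$. Then
$\kappa>\delta/(2\phi N\Lambda(N))$ with probability at least $1-\delta$. On this event, for integer
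weights, every spanning tree within $\delta/(2\phi N^2\Lambda(N))$ of the optimal cost yields the exact
potential through Proposition \ref{prop:near}.

\begin{exa}
Consider images on a square grid, as in the experiments of \cite{BF}. Obtain $\mu$ by adding independent
uniform variables $U_x\in\{1,\dots,M\}$ to the pixels of a fixed image and normalizing. Let $\nu$ be
independent of the $U_x$. Let $\mathcal F_y$ be generated by $\nu$, by $U_y+U_r$ and by the other $U_x$.
The sum $U_y+U_r$ takes $2M-1$ values, so $Q_y(0)=(2M-1)/M^2$. With $\Lambda_y\leq8$ we obtain
$\EE Z\leq16N/M$.
\end{exa}

\subsection{Empirical measures}

\begin{cor}\label{cor:emp}
Let $\mu$ be the empirical measure of $n$ independent draws from a law $\rho$ with full support, and let
$\nu$ be independent of $\mu$. Choose a root that maximizes $\rho$. Then
\[
\PP(Z>0)\leq\EE Z\leq\sqrt{\frac{\pi}{2n}}\sum_{y\in\XX^*}\frac{\Lambda_y}{\sqrt{\rho(y)}}.
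\]
If $\rho\geq c/N$ for a constant $c>0$, this tends to zero on every weighted graph when
$n\gg N^3\Lambda(N)^2$, and on graphs with $O(N)$ edges when $n\gg N^3$.
\end{cor}

\begin{proof}
Condition on $\nu$ and on the counts outside $\{y,r\}$. Then $n\mu(y)$ is binomial with parameters
$m=n\mu(\{y,r\})$ and $q=\rho(y)/\rho(\{y,r\})\leq1/2$. On $[-\pi,\pi]$ we have
$|1-q+qe^{it}|\leq\exp(-2q(1-q)t^2/\pi^2)$. By Fourier inversion, for $m\geq1$ every atom of this binomial
law is at most
\[
\sqrt{\frac{\pi}{8mq(1-q)}}\leq\sqrt{\frac{\pi}{2(m+1)q}}.
\]
The last bound also holds for $m=0$. Since $m$ is itself binomial,
$\EE[1/(m+1)]\leq1/(n\rho(\{y,r\}))$. Jensen's inequality gives $Q_y(0)\leq\sqrt{\pi/(2n\rho(y))}$, and
Theorem \ref{thm:iso} applies.
\end{proof}

\begin{rem}\label{rem:emp}
The exponent $3$ is optimal. Take a star, $\rho=\nu$ uniform, and $n=kN$ with an integer $1\leq k=o(N^2)$.
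Let $X$ count the leaves that receive exactly $k$ draws. Put $\gamma_m=m^me^{-m}/m!$ and
$\beta_N=\PP(\mathrm{Bin}(kN,1/N)=k)=\gamma_k\gamma_{k(N-1)}/\gamma_{kN}$. Then
\[
\EE X=(N-1)\beta_N,\qquad\EE X(X-1)=(N-1)(N-2)\beta_N\beta_{N-1}.
\]
By Stirling's formula, $\beta_N\sim\gamma_k\asymp k^{-1/2}$ as $N\to\infty$, uniformly in $k$. So
$\EE X\to\infty$ and $\EE X^2\sim(\EE X)^2$. With probability tending to one, $\xi$ vanishes at a leaf and
the potential is not unique.

The same holds if $\nu$ is a second, independent sample of size $n$. Reveal the two counts at
$\lfloor N/4\rfloor$ leaves, one leaf at a time. With probability tending to one, each sample has at least
$n/2$ draws left at every step, and the two remainders differ by at most $N\sqrt k$ (Doob's inequality applied
to the difference of the remainders divided by the number of unrevealed vertices). Under these conditions
the next two counts are independent binomials with variances of order $k$ and means that differ by
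$O(\sqrt k)$. They coincide with probability at least $c/\sqrt k$, by the local limit theorem for large $k$
and by considering the value $0$ for bounded $k$. Since $N/\sqrt k\to\infty$, a coincidence occurs with
probability tending to one.
\end{rem}

\subsection{Uniformly random quantized measures}

Put $D=N-1$. Let $\mathcal P_n$ be the set of probability measures on $\XX$ with values in
$\frac1n\mathbb Z$, so that $|\mathcal P_n|=\binom{n+D}{D}$. In this model the worst case over all weighted
graphs can be computed exactly. Let $J$ have the hypergeometric law
\[
\PP(J=j)=\binom Dj\binom n{D-j}\Big/\binom{n+D}D,\qquad0\leq j\leq D.
\]

\begin{thm}\label{thm:hyper}
Let $\mu,\nu$ be independent and uniform in $\mathcal P_n$. On every weighted connected graph, $Z$ is
stochastically dominated by $J$, and hence so is $\dim\UU(\mu-\nu)$. In particular,
$\PP(Z>0)\leq D^2/(n+D)$. If $G$ is complete and $w$ is generic and satisfies the strict triangle
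inequalities, then $\dim\UU(\mu-\nu)=Z$ has exactly the law of $J$.
\end{thm}

\begin{proof}
We begin with the last statement. The equality $\dim\UU=Z$ is in Proposition \ref{prop:pot}(ii). By
\eqref{eq:cycle} applied to triangles, no vertex is both a head and a tail of arcs of $A(f_\xi)$. Thus, with
$m=\min(\mu,\nu)$, the measure $\mu$ is $m$ plus the outflow of $f_\xi$, and $\nu$ is $m$ plus its inflow.
The flow $nf_\xi$ is integer-valued, because $f_\xi$ is a tree flow.

Call a set of arcs admissible if it equals $A(f_{\xi'})$ for some $\xi'\in M_0$, and let $a_k$ be the number
of admissible sets of size $k$. By Proposition \ref{prop:flow}(ii), the map $(\mu,\nu)\mapsto(nm,nf_\xi)$ is a
bijection from $\mathcal P_n^2$ onto the following data: a non-negative integer at each vertex and a positive
integer on each arc of an admissible set, with total sum $n$. So the number of pairs with $Z=D-k$ is
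\[
a_k\binom{n+D}{D+k}=a_k\binom{n+D}D\binom nk\Big/\binom{D+k}k.
\]
Summing over $k$ and using Vandermonde's identity gives, for all $n\geq1$,
\[
\sum_{k=0}^Da_k\binom{D+k}k^{-1}\binom nk=\binom{n+D}D=\sum_{k=0}^D\binom Dk\binom nk.
\]
The polynomials $\binom nk$ in $n$ are linearly independent. Hence $a_k=\binom{D+k}k\binom Dk$, and $Z$ has
the law of $J$.

Now let $G$ be arbitrary, and let $\tilde d$ be the shortest path distance of $\tilde w$. On the edges
$e_1,e_2,\dots$ of the complete graph, put $w'(e_i)=\tilde d(e_i)+\tau(1+2^{-i})$. For small $\tau>0$, these
weights are generic, satisfy the strict triangle inequalities, and break ties for $\tilde d$ as in
Section \ref{sec:flows}. The corresponding flow $f'_\xi$ is therefore $\tilde d$-optimal. Write $Z'+1$ for the
number of components of its support. By the first part, $Z'$ has the law of $J$.

Route each arc of $A(f'_\xi)$ along a $\tilde w$-geodesic of $G$. The least costs for $(G,\tilde w)$ and for
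the complete graph with weights $\tilde d$ are equal, since the two graphs have the same $1$-Lipschitz
functions. So the resulting flow is $f_\xi$. No cancellation occurs on any edge, as it would lower the cost
further. The endpoints of every arc of $A(f'_\xi)$ are thus connected in the support of $f_\xi$, and
$Z\leq Z'$. Finally, $\EE J=D^2/(n+D)$.
\end{proof}

For $n\geq D$ we have $\PP(J=0)=\prod_{i=1}^D(1-D/(n+i))$. This tends to $1$ if $n\gg N^2$ and to $0$ if
$n\ll N^2$.

\begin{rem}
The numbers $a_k$ are the face numbers of the generic Lipschitz polytope found by Gordon and Petrov
\cite{GP}. Counting lattice points through such a unimodular decomposition is also a known method, see
\cite{ABHPS}. Theorem \ref{thm:hyper} turns these ingredients into an exact law and a comparison valid on
all graphs.
\end{rem}

\subsection{Comparison with weak non-degeneracy}

\begin{prop}\label{prop:wnd}
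Let $\mu,\nu$ be independent. Suppose that they are both uniform in $\mathcal P_n$, or both empirical measures
of $n$ draws from the same law $\rho$. Then the probability $p$ that $(\mu,\nu)$ is weakly non-degenerate
is at most $(2n+1)2^{1-N}$.
\end{prop}

\begin{proof}
Give a pair $(\alpha,\beta)$ of non-negative integer vectors the mass $1$ in the first model, and the mass
$\prod_x\rho(x)^{\alpha(x)+\beta(x)}/(\alpha(x)!\,\beta(x)!)$ in the second. The pairs with sums $(n-j,n+j)$
have total mass
\[
W_j=\binom{n-j+D}D\binom{n+j+D}D\qquad\text{or}\qquad W_j=\frac1{(n-j)!\,(n+j)!},
\]
respectively. In both cases $W_j\leq W_0$, and the law of $(n\mu,n\nu)$ is the mass divided by $W_0$.

Exchanging $\alpha$ and $\beta$ on a set $S\subset\XX^*$ preserves the mass. Suppose that two weakly
non-degenerate pairs with sums $(n,n)$ give the same result after exchanges on $S$ and $S'$. Then they differ
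by an exchange on $S\triangle S'$, which forces $\alpha(S\triangle S')=\beta(S\triangle S')$. So $S=S'$ and
the two pairs coincide. Hence $2^{N-1}pW_0\leq\sum_{|j|\leq n}W_j\leq(2n+1)W_0$.
\end{proof}

Thus, in the whole range $N^2\ll n\ll2^N$, almost all pairs in $\mathcal P_n^2$ violate the hypothesis of
\cite[Theorem 3.3]{BF}, and yet have the unique potential $u_{T_*}$.

\section{Conclusion and perspectives}\label{sec:concl}

Uniqueness of the Kantorovich potential and its spanning tree formula follow from $N^{1+o(1)}$
non-degeneracy conditions, each chosen independently of one of the masses it involves. As a consequence, both
hold for typical data of polynomial precision on every weighted graph.

The order of the number of conditions is optimal in the class of sparse graphs. For dense graphs we do not
know whether $\Lambda(N)$ can be replaced by a constant. Also, the charges of Lemma \ref{lem:charge} are
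explicit, but the test system with $\Lambda(N)$ sets per vertex comes from a matching argument. It would be
useful to have an efficient construction of such a system.

\end{document}
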